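\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{gs}{Assumption}
\newtheorem{ex}{Counter-example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\cC}{\mathcal C}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Distributed SGD with Error-Feedback:\\ Optimal Learning Rates Are Not Monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many rounds distributed SGD with error-feedback needs on smooth non-convex problems when its learning rate sequence is chosen in the best possible way. The result covers the two-sided algorithm dist-EF-SGD of Zheng et al.\ and the classical one-sided algorithm. It allows noisy gradients and heterogeneous workers, and assumes no bound on the gradients. The optimal sequence is in general not monotone: it alternates bursts with pauses. With exact gradients, every non-increasing sequence needs $\Omega(\varepsilon^{-3})$ rounds to reach gradient norm $\varepsilon$, whereas the best sequence needs $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$, with no change to the algorithm. We also replace the convergence theorem of Phuong and Phong by a bound that is attained, up to a constant, for each individual sequence of sufficiently small learning rates with a sufficiently large sum.
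\end{abstract}

\begin{IEEEkeywords}
Distributed learning, SGD, error-feedback, learning rate, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}
Error-feedback is the standard way of running distributed stochastic gradient descent (SGD) with a biased compressor. Whatever the compressor removes from a message is stored and added to the next message. In dist-EF-SGD of Zheng et al.\ \cite{Zheng}, given as Algorithm \ref{alg}, both the workers and the server do this, and we call it the \emph{two-sided} algorithm. If the server broadcasts $\tilde m_t=\tilde p_t$ instead, we get the classical \emph{one-sided} algorithm \cite{Seide,SCJ,KRSJ}.

\begin{algorithm}[t]
\caption{dist-EF-SGD \cite{Zheng}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$; $\eta_0,\dots,\eta_{T-1}>0$; compressor $\cC$
\State \textbf{Initialize:} $\eta_{-1}=0$; $e_{0,i}=0$; $\tilde e_0=0$
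\For{$t=0,\dots,T-1$}
\State $\bullet$ \textbf{worker $i=1,\dots,M$:}
\State \quad compute a stochastic gradient $g_{t,i}$ at $x_t$
\State \quad $p_{t,i}=g_{t,i}+\frac{\eta_{t-1}}{\eta_t}e_{t,i}$
\State \quad send $m_{t,i}=\cC(p_{t,i})$; set $e_{t+1,i}=p_{t,i}-m_{t,i}$
\State $\bullet$ \textbf{server:}
\State \quad $\tilde p_t=\frac1M\sum_i m_{t,i}+\frac{\eta_{t-1}}{\eta_t}\tilde e_t$
\State \quad broadcast $\tilde m_t=\cC(\tilde p_t)$; set $\tilde e_{t+1}=\tilde p_t-\tilde m_t$
\State $\bullet$ \textbf{all workers:} $x_{t+1}=x_t-\eta_t\tilde m_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The factor $\eta_{t-1}/\eta_t$ is meant to make every learning rate sequence usable. Phuong and Phong \cite{PP} found that the original analysis of this factor was wrong, and proved a valid upper bound. Two questions remain. How does the algorithm really behave for a given sequence? Which sequence is the best?

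For the usual constant or decreasing sequences, compression adds a term of order $T^{-2/3}$ to the bound on the squared gradient norm. This term has been regarded as a weakness of classical error-feedback, and it was a main motivation for redesigning the method \cite{EF21}.

\subsection{Our contributions}
We answer both questions. The setting is given in Section \ref{prel}. Its parameters are the smoothness $L$, the initial gap $\Delta$, the noise level $\sigma$, the heterogeneity $\zeta$, the number of workers $M$ and the compression parameter $\delta$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants. Let $S=\sum_{t<T}\eta_t$. The output is $x_o$, where $\Pr(o=t)=\eta_t/S$.

Our starting point is the following result, stated up to constants.

\medskip\noindent
{\bf Theorem A (Theorem 1 of \cite{PP}).} {\it Let $\zeta=0$, $\eta_t\le\frac1{2L}$ and $\sigma^2+\norm{\nabla f(x_t)}^2\le G^2$ for all $t$. The two-sided algorithm satisfies
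\begin{align*}
S\,\E\norm{\nabla f(x_o)}^2\lesssim{}&\Delta+\frac{L\sigma^2}{M}\sum_t\eta_t^2\\
&+\frac{L^2G^2}{\delta^2}\sum_{j<t}(t-j)\Big(1-\frac\delta2\Big)^{t-j}\eta_t\eta_j^2 .
\end{align*}}

The last sum couples each learning rate only with earlier ones, and the coupling fades with their distance. This suggests placing the steps far apart. To see how much can be gained, we first need the sharp form of the sum. Put $\tau=1/\delta$, $q=\sqrt{1-\delta}$, and $\nu_t=U_t+V_t$ with $\nu_{-1}=0$, where
\[
U_t=\zeta\sum_{j\le t}q^{t-j}\eta_j,\qquad
V_t=\sigma\Big(\sum_{j\le t}q^{2(t-j)}\eta_j^2\Big)^{1/2}.
\]
Define
\begin{align*}
\text{two-sided:}&\quad \psi_t=\sum_{s<t}q^{t-s}\nu_s, & K(n)&=nq^n;\\
\text{one-sided:}&\quad \psi_t=q\nu_{t-1}, & K(n)&=q^n.
\end{align*}
Let $A$ be the strictly lower triangular $T\times T$ matrix with entries $A_{tj}=LK(t-j)\sqrt{\eta_t\eta_j}$, and let $\norm A$ be its spectral norm.

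\begin{thm}[Sharp bound for each sequence]\label{each}
For either algorithm, let
\[
\Phi=\frac1S\Big(\Delta+\frac{L\sigma^2}{M}\sum_{t<T}\eta_t^2+L^2\sum_{t<T}\eta_t\psi_t^2\Big),
\]
and suppose that $\eta_t\le\frac1{2L}$ for all $t$.

(a) If $\norm A\le\frac19$, then $\E\norm{\nabla f(x_o)}^2\le72\,\Phi$ on every instance.

(b) If $M\ge2$, $S\ge1/L$ and $\eta_t\sigma^2\le M\Delta$ for all $t$, then $\E\norm{\nabla f(x_o)}^2\gtrsim\Phi$ on some instance.
\end{thm}

The condition on $A$ holds for every sequence bounded by $\delta^2/(36L)$. It also holds for much larger steps if they are well separated.

We now optimize over sequences. Let $T^\star$ be the least $T$ for which some positive sequence gives $\E\norm{\nabla f(x_o)}^2<\varepsilon^2$ on every instance. The sequence may depend on all the parameters. Let $T^\downarrow$ be the same quantity for non-increasing sequences. Put
\begin{gather*}
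u=1+\frac{\sigma^2}{M\varepsilon^2},\qquad N=\frac{L\Delta u}{\varepsilon^2},\\
\alpha=\frac{\zeta}{u\varepsilon},\qquad\beta=\frac{\sigma}{u\varepsilon},\qquad z=\max\{\alpha^{1/2},\beta^{2/3}\}.
\end{gather*}
Uncompressed SGD needs on the order of $N$ rounds, so $T^\star/N$ is the slowdown caused by compression.

\begin{thm}[Optimal learning rates]\label{main}
There is an absolute constant $c_0>0$ with the following property. Let $M\ge2$, $\delta\le\frac12$, $0<\varepsilon\le\zeta+\sigma\sqrt\delta$ and $\varepsilon^2\le c_0\delta L\Delta$.

(a) For the two-sided algorithm, with $R=1+\alpha\delta^{-2}+\beta\delta^{-3/2}$,
\[
\frac{T^\downarrow}{N}\asymp R,\qquad
\frac{T^\star}{N}\asymp1+\frac{\min\{1,z\}}{\delta}\log\Big(2+\frac z\delta\Big).
\]

(b) For the one-sided algorithm, with $R=1+\alpha\delta^{-1}+\beta\delta^{-1/2}$,
\[
\frac{T^\downarrow}{N}\asymp R,\qquad
\frac{T^\star}{N}\asymp\min\Big\{R,\ \frac{\log(2+\alpha+\beta)}{\delta}\Big\}.
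\]

The lower bounds hold even if the output is the iterate with the smallest gradient.
\end{thm}

An optimal sequence in (a) takes only two values. It repeats a burst of $\lceil1/z\rceil$ rounds with a learning rate of order $1/(Lu)$, followed by a pause of order $\delta^{-1}\log(2+z/\delta)$ rounds with a negligible learning rate. During a pause, the factor $\eta_{t-1}/\eta_t$ makes the algorithm transmit its stored errors. Thus the factor that broke the original proof is also what makes the speedup possible.

Theorem \ref{main} has three consequences.

\emph{1) The rate $T^{-2/3}$ comes from monotone learning rates.} Table \ref{tab} shows the case of exact gradients. The unmodified algorithms come within a logarithm of the $O(L\Delta/(\delta\varepsilon^2))$ rounds of EF21 \cite{EF21} (with $L$-smooth local functions and exact initial gradients), and no sequence removes this logarithm.

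\begin{table}[t]
\caption{Number of rounds when $\sigma=0$, up to absolute constants}\label{tab}
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{l|c|c}
& non-increasing sequences & all sequences\\\hline
one-sided & $\dfrac{L\Delta\zeta}{\delta\varepsilon^3}$ & $\dfrac{L\Delta}{\delta\varepsilon^2}\log\dfrac{2\zeta}{\varepsilon}$\\
two-sided & $\dfrac{L\Delta\zeta}{\delta^2\varepsilon^3}$ & $\dfrac{L\Delta}{\delta\varepsilon^2}\log\dfrac{\zeta}{\delta\varepsilon}$
\end{tabular}
\end{table}

\emph{2) For the two-sided algorithm, monotone sequences are suboptimal whenever compression costs more than a constant factor.} Up to a logarithm, bursts reduce the slowdown $R$ to $\min\{R^{1/2},1/\delta\}$ when $z=\alpha^{1/2}$. They reduce it to $\min\{R^{2/3},1/\delta\}$ when $\zeta=0$, which is the setting of \cite{Zheng,PP}.

\emph{3) No sequence makes compression free earlier.} For the two-sided algorithm, $T^\star\lesssim N$ holds exactly when $z\lesssim\delta$. If $\sigma^2\ge M\varepsilon^2$, this requires
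\[
N\gtrsim\frac{L\Delta M^3}{\sigma^2}\Big(\frac{\zeta^4}{\sigma^4\delta^8}+\frac1{\delta^6}\Big).
\]
So the known transient time $M^3/\delta^8$ \cite[Table 1]{Huang} belongs to the algorithm and not only to its analysis.

Our lower bounds are worst-case over the dimension and over $\delta$-compressors. A particular compressor, such as Top-$k$, may behave better. They do not cover averages of iterates or randomly drawn learning rates.

\subsection{Paper roadmap}
Section \ref{prel} contains the assumptions and two lemmas. Section \ref{counter} builds counter-examples for an arbitrary learning rate sequence. Section \ref{errsec} proves the matching error bound. Theorem \ref{each} is proved in Section \ref{convsec}, and Theorem \ref{main} in Section \ref{optsec}.

\subsection{Related works}
One line of work analyzes classical error-feedback, one-sided in \cite{SCJ,KRSJ} and two-sided in \cite{Zheng,Tang,PP}. For the two-sided algorithm, the known bound is $O(N+L\Delta G/(\delta^2\varepsilon^3))$ rounds \cite{PP,Huang}. Stich and Karimireddy \cite{SK} removed the gradient bound by treating noise and drift separately, an idea that we use in Section \ref{errsec}. Stich \cite{Stich} extended this to heterogeneous workers, and the upper bound on $T^\downarrow$ in Theorem \ref{main}(b) is already there. Berg Thomsen et al.\ \cite{BTD1,BTD2} give tight analyses for constant learning rates on strongly convex problems. We are not aware of an earlier lower bound that matches the performance of error-feedback over all learning rate sequences.

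A second line changes the algorithm \cite{EF21,FTR,Gao,Huang}. In particular, Huang et al.\ \cite{Huang} prove a lower bound of order $N+L\Delta/(\delta\varepsilon^2)$ for zero-respecting algorithms. Their method NEOLITHIC nearly attains it by spending several rounds on each large-batch gradient. Our pauses play the same role as those extra rounds. Here, however, the algorithm and its batch size are fixed, so a pause wastes samples. Theorem \ref{main} resolves the resulting trade-off, and shows that with noise these newer methods can be polynomially faster than Algorithm \ref{alg} under any sequence.

Our counter-examples build on Drori and Shamir \cite{DS}, who bound uncompressed SGD from below by putting the noise in a new direction at each step and fitting a function to the trajectory. Non-monotone step sizes are also known to accelerate convex gradient descent \cite{AP,Grimmer}, through the different mechanism of occasional long steps.

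\section{Preliminaries}\label{prel}
All vector norms are Euclidean, and $\log$ is the natural logarithm. We often use $1-q\ge\delta/2$, which gives
\begin{equation}\label{sums}
\sum_{n\ge0}q^n\le2\tau,\quad\sum_{n\ge0}q^{2n}=\tau,\quad\sum_{n\ge1}nq^n\le4q\tau^2 .
\end{equation}

\subsection{Compressor and Assumptions}
For $\delta\in(0,1)$, a possibly random map $\cC$ on $\mathbb R^d$ is a $\delta$-compressor if $\E\norm{\cC(x)-x}^2\le(1-\delta)\norm x^2$ for all $x$. Each call uses fresh randomness. Worker $i$ has a differentiable function $f_i$, and $f=\frac1M\sum_if_i$.

\begin{gs}\label{a1}
$\nabla f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.
\end{gs}
\begin{gs}\label{a2}
Given the rounds before $t$, the vectors $g_{t,1},\dots,g_{t,M}$ are independent, $g_{t,i}$ has mean $\nabla f_i(x_t)$, and $\norm{g_{t,i}-\nabla f_i(x_t)}^2$ has mean at most $\sigma^2$.
\end{gs}
\begin{gs}\label{a3}
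$\frac1M\sum_i\norm{\nabla f_i(x)-\nabla f(x)}^2\le\zeta^2$ for all $x$.
\end{gs}

An \emph{instance} consists of a dimension, a starting point, functions and stochastic gradients satisfying Assumptions \ref{a1}--\ref{a3}, and a $\delta$-compressor. Gradients grow at most linearly, so all second moments below are finite. We write $\gamma_t^2=\E\norm{\nabla f(x_t)}^2$ and $\bar g_t=\frac1M\sum_ig_{t,i}$. It is convenient to rescale the errors:
\[
r_{t,i}=\eta_{t-1}e_{t,i},\quad\tilde r_t=\eta_{t-1}\tilde e_t,\quad D_t=\tilde r_t+\frac1M\sum_ir_{t,i}.
\]

\subsection{Supporting lemmas}
The first lemma is the usual virtual iterate argument \cite{KRSJ,Zheng,PP}.

\begin{lem}\label{descent}
We have $x_t=x_0-\sum_{j<t}\eta_j\bar g_j+D_t$. If $\eta_t\le\frac1{2L}$ for all $t$, then
\[
\sum_t\eta_t\gamma_t^2\le2\Delta+\frac{L\sigma^2}M\sum_t\eta_t^2+2L^2\sum_t\eta_t\E\norm{D_t}^2 .
\]
\end{lem}
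\begin{proof}
Algorithm \ref{alg} gives $\eta_tm_{t,i}=\eta_tg_{t,i}+r_{t,i}-r_{t+1,i}$, and then $\eta_t\tilde m_t=\eta_t\bar g_t+D_t-D_{t+1}$. This proves the first statement. Put $\tilde x_t=x_t-D_t$. By smoothness and Assumption \ref{a2},
\begin{align*}
\E f(\tilde x_{t+1})\le{}&\E f(\tilde x_t)-\eta_t\E\ip{\nabla f(\tilde x_t)}{\nabla f(x_t)}\\
&+\frac{L\eta_t^2}2\Big(\gamma_t^2+\frac{\sigma^2}M\Big).
\end{align*}
Since $-\ip ab\le-\frac34\norm b^2+\norm{a-b}^2$, the right-hand side is at most
\[
\E f(\tilde x_t)-\frac{\eta_t}2\gamma_t^2+L^2\eta_t\E\norm{D_t}^2+\frac{L\eta_t^2\sigma^2}{2M}.
\]
Summing over $t$ gives the second statement.
\end{proof}

The second lemma is a convenient case of known interpolation theorems \cite{THG,DS}. The proof uses the envelope formula of \cite{ALM}.

\begin{lem}\label{interp}
Let finitely many triples $(X_k,\Gamma_k,F_k)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy, for all $k,l$,
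\begin{align}
\norm{\Gamma_l-\Gamma_k}&\le\tfrac L8\norm{X_l-X_k},\label{i1}\\
|F_l-F_k-\ip{\Gamma_k}{X_l-X_k}|&\le\tfrac L8\norm{X_l-X_k}^2.\label{i2}
\end{align}
Then there is a function $f$ with $L$-Lipschitz gradient such that $f(X_k)=F_k$, $\nabla f(X_k)=\Gamma_k$, and
\[
\inf f\ge\underline F:=\min_k\Big(F_k-\frac{\norm{\Gamma_k}^2}{2L}\Big).
\]
\end{lem}
\begin{proof}
Let $Q_k^\pm(x)=F_k+\ip{\Gamma_k}{x-X_k}\pm\frac L2\norm{x-X_k}^2$. With $h=X_l-X_k$ and $x=\frac12(X_k+X_l)+s$,
\begin{align*}
Q_l^+(x)-Q_k^-(x)={}&F_l-F_k-\ip{\Gamma_k}h+\tfrac L4\norm h^2\\
&+\ip{\Gamma_l-\Gamma_k}{s-\tfrac h2}+L\norm s^2\\
\ge{}&\big(\tfrac14-\tfrac18-\tfrac1{16}-\tfrac1{256}\big)L\norm h^2\ge0 .
\end{align*}
Let $J$ be the convex envelope of $\min_lQ_l^++\frac L2\norm\cdot^2$, and put $f=J-\frac L2\norm\cdot^2$. The conjugate of $J$ is a maximum of quadratics with Hessian $I/(2L)$, so it is $\frac1{2L}$-strongly convex. Hence $J$ is differentiable and
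\[
\norm{\nabla J(x)-\nabla J(y)}^2\le2L\ip{\nabla J(x)-\nabla J(y)}{x-y}.
\]
Expanding $\norm{\nabla f(x)-\nabla f(y)}^2$ now shows that $\nabla f$ is $L$-Lipschitz.

The functions $Q_k^-+\frac L2\norm\cdot^2$ and $\underline F+\frac L2\norm\cdot^2$ are convex minorants of $\min_lQ_l^++\frac L2\norm\cdot^2$. Therefore $f\ge\underline F$ and $Q_k^-\le f\le Q_k^+$. The latter fixes the value and the gradient of $f$ at $X_k$.
\end{proof}

\section{Counter-examples for arbitrary learning rates}\label{counter}
In this section $M\ge2$, $\zeta+\sigma>0$, and $\eta_0,\dots,\eta_{T-1}$ are any positive numbers. We build a compressor that keeps $D_t$ as large as possible and points it in a new direction in every round. An iterate with a large error is then far from all the other iterates, so its gradient can be chosen almost freely.

Take an orthonormal basis consisting of vectors $w_1,w_2$, two vectors spanning a plane $H$, vectors $v_1,\dots,v_{T+1}$, and vectors $y_{t,i}$ for $0\le t<T$ and $1\le i\le M$. Put $v_0=0$. Let $a_1,\dots,a_M\in H$ be unit vectors with sum zero. For a vector $p$, let
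\begin{itemize}
\item $p^\perp$ be its component orthogonal to $w_1,w_2$;
\item $h(p)$ be its normalized component in $H$, or $0$ if that component vanishes;
\item $k(p)$ be the largest $k\le T$ with $\ip p{v_k}>0$, or $0$ if there is none.
\end{itemize}
Define
\[
\cC(p)=p-q\norm{p^\perp}\frac{h(p)+v_{k(p)+1}}{\norm{h(p)+v_{k(p)+1}}}.
\]
This is a deterministic $\delta$-compressor. It does not depend on the learning rates, and $\cC(cp)=c\,\cC(p)$ for $c>0$. Given $f$, we take $x_0=0$ and
\[
f_i(x)=f(x)+\zeta\ip{a_i}x,\quad g_{t,i}=\nabla f_i(x_t)+\sigma\xi_{t,i}y_{t,i},
\]
where the $\xi_{t,i}$ are independent uniform signs. Assumptions \ref{a2} and \ref{a3} hold.

\begin{claim}\label{traj}
There are deterministic numbers $b_t\ge\psi_t/4$, with $b_0=0$, such that the following holds. Let $\Gamma_0,\dots,\Gamma_{T-1}$ be any vectors in the span of $w_1,w_2$, and put
\[
X_t(\xi)=b_tv_t-\sum_{j<t}\eta_j\Big(\Gamma_j+\frac\sigma M\sum_i\xi_{j,i}y_{j,i}\Big).
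\]
If $\nabla f(X_t(\xi))=\Gamma_t$ for all $t<T$ and all signs $\xi$, then $D_t=b_tv_t$ and $x_t=X_t(\xi)$ for all $t<T$.
\end{claim}
\begin{proof}
We show by induction that
\[
r_{t,i}=\lambda_ta_i+\mu_tv_t,\qquad\tilde r_t=\tilde\mu_tv_t,
\]
with non-negative coefficients that depend on neither the signs nor the $\Gamma_j$. Moreover, $\mu_t>0$ for $t\ge1$, $\lambda_t=\mu_t$ if $\zeta>0$, and $\lambda_t=0$ if $\zeta=0$. All coefficients vanish at $t=0$. If the statement holds up to $t$, then Lemma \ref{descent} gives $x_t=X_t(\xi)$ with $b_t=\mu_t+\tilde\mu_t$.

-- On worker $i$, the vector $\eta_tp_{t,i}$ equals
\[
\eta_t\Gamma_t+(\lambda_t+\eta_t\zeta)a_i+\mu_tv_t+\eta_t\sigma\xi_{t,i}y_{t,i}.
\]
It has $k=t$, and $h=a_i$ or $h=0$ according as $\zeta>0$ or $\zeta=0$. So $r_{t+1,i}$ has the required form. The norms $\rho_t=\norm{r_{t,i}}$ satisfy
\[
\rho_{t+1}^2=q^2\big(\rho_t^2+\sqrt2\,\rho_t\eta_t\zeta+\eta_t^2\zeta^2+\eta_t^2\sigma^2\big).
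\]
Hence $\rho_{t+1}\ge q(\rho_t+\eta_t\zeta/\sqrt2)$ and $\rho_{t+1}^2\ge q^2(\rho_t^2+\eta_t^2\sigma^2)$. These recursions give $\rho_{t+1}\ge qU_t/\sqrt2$ and $\rho_{t+1}\ge qV_t$. Since $\mu_{t+1}\ge\rho_{t+1}/\sqrt2$, we get
\[
\mu_{t+1}\ge\frac{q\nu_t}{2+\sqrt2}\ge\frac{q\nu_t}4 .
\]
This settles the one-sided case, where $\tilde\mu_t=0$.

-- On the server, the vector $\eta_t\tilde p_t$ equals
\[
\eta_t\Gamma_t+b_tv_t-\mu_{t+1}v_{t+1}+\frac{\eta_t\sigma}M\sum_i\xi_{t,i}y_{t,i}.
\]
It has $k=t$ and $h=0$. In the two-sided case we thus have $\tilde r_{t+1}=\tilde\mu_{t+1}v_{t+1}$, where
\[
\tilde\mu_{t+1}=q\big(b_t^2+\mu_{t+1}^2+\eta_t^2\sigma^2/M\big)^{1/2}\ge qb_t .
\]
Therefore $b_{t+1}\ge q(b_t+\nu_t/4)$. As $\psi_{t+1}=q(\psi_t+\nu_t)$, the claim follows.
\end{proof}

We obtain $f$ by applying Lemma \ref{interp} to the triples $(X_t(\xi),\Gamma_t,F_t)$, over all $t<T$ and all signs. Two points with the same $t$ differ only along the vectors $y_{j,i}$, so the left-hand sides of (\ref{i1}) and (\ref{i2}) vanish for them. It remains to check pairs with different times.

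\begin{ex}[Errors create large gradients]\label{ex1}
There is an instance with $f(x_0)=\inf f$ on which $\norm{\nabla f(x_t)}=Lb_t/16\ge L\psi_t/64$ surely for all $t<T$.
\end{ex}
\begin{proof}[Justification]
Take $\Gamma_t=\frac L{16}b_tw_1$ and $F_t=\norm{\Gamma_t}^2/(2L)$. Two points with times $t\ne t'$ are at a distance $r\ge\max\{b_t,b_{t'}\}$. The left-hand side of (\ref{i1}) is at most $Lr/16$, and that of (\ref{i2}) is at most $Lr^2/512+Lr^2/16$. Lemma \ref{interp} applies with $\underline F=0=F_0$.
\end{proof}

Fix $\varepsilon>0$. Call round $t$ \emph{clean} if $\psi_t\le64\varepsilon/L$. Call it \emph{useful} if it is clean and $\eta_t\le8/(Lu)$.

\begin{ex}[Only useful rounds make progress]\label{ex2}
Suppose that
\[
\varepsilon^2\sum_{t<T,\ t\text{ useful}}\eta_t+\frac{\varepsilon^2}{2L}\le\Delta .
\]
Then there is an instance on which $\norm{\nabla f(x_t)}=\varepsilon$ surely for all $t<T$.
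\end{ex}
\begin{proof}[Justification]
Take $\Gamma_t=\varepsilon w_1$ in clean rounds and $\Gamma_t=\varepsilon w_2$ in the others, and put
\[
F_t=-\varepsilon^2\sum_{j<t,\ j\text{ useful}}\eta_j .
\]
Consider two points with times $t<t'$, at distance $r$. Let $I$ be the set of clean rounds in $[t,t')$. Looking at the coordinates $w_1$, $v_t$, $v_{t'}$ and $y_{j,i}$ with $j\in I$, we find, whatever the signs,
\begin{equation}\label{dist}
r^2\ge\varepsilon^2\Big(\sum_{j\in I}\eta_j\Big)^2+\frac{\sigma^2}M\sum_{j\in I}\eta_j^2+b_t^2+b_{t'}^2 .
\end{equation}
In particular, $|F_{t'}-F_t|\le\varepsilon r$.

$\bullet$ Suppose that $t$ or $t'$ is not clean. Then $r\ge16\varepsilon/L$ by Claim \ref{traj}. The left-hand sides of (\ref{i1}) and (\ref{i2}) are at most $2\varepsilon$ and $2\varepsilon r$, so both conditions hold.

$\bullet$ Suppose that both rounds are clean. Then $\Gamma_t=\Gamma_{t'}$, and the left-hand side of (\ref{i2}) equals
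\[
\varepsilon^2\sum_{j\in I,\ j\text{ not useful}}\eta_j\le\frac{Lu\varepsilon^2}8\sum_{j\in I}\eta_j^2\le\frac L8r^2 .
\]
The last step uses $u\varepsilon^2=\varepsilon^2+\sigma^2/M$ and (\ref{dist}).

Lemma \ref{interp} now gives a function with $f(x_0)=0$ and $\inf f\ge-\Delta$, and Claim \ref{traj} gives the trajectory.
\end{proof}

\begin{rem}[Identically distributed data]\label{iid}
The noise above can be produced by a fixed loss function. The points $X=X_t(\xi)$ are finite in number, and each determines its $t$. For a small $r>0$, let $\varphi_i$ be the sum, over the distinct points, of the disjointly supported functions
\[
\ip{y_{t,i}}{x-X}\big(1-\norm{x-X}^2/r^2\big)_+^2 .
\]
With $s=\norm{x-X}/r\le1$, the gradient of such a term is the image of $y_{t,i}$ under a symmetric matrix with eigenvalues $(1-s^2)^2$ and $(1-s^2)(1-5s^2)$. Thus $\nabla\varphi_i(X)=y_{t,i}$, and $\norm{\nabla\varphi_i}\le1$ everywhere. The loss $f_i(x)+\sigma\xi\varphi_i(x)$, with a uniform sign $\xi$, gives the same run.
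\end{rem}

\section{Sharpening the error bound of Phuong and Phong}\label{errsec}
The next theorem replaces \cite[Theorem 2]{PP}. It has no factor $1/\delta$ in front of the sums. This is what allows several large steps in a row.

\begin{thm}[Error bound]\label{err}
For either algorithm and every positive sequence $\{\eta_t\}$,
\[
\big(\E\norm{D_t}^2\big)^{1/2}\le3\psi_t+3\sum_{j<t}K(t-j)\eta_j\gamma_j .
\]
\end{thm}

\begin{rem}[Sanity check]\label{sanity}
Claim \ref{traj} with $f=0$ gives $\norm{D_t}=b_t$. Hence $\psi_t/4\le b_t\le3\psi_t$, and the term $\psi_t$ is sharp for every sequence and every round.
\end{rem}

\begin{proof}[Proof of Theorem \ref{err}]
Let $Y_t^2=\frac1M\sum_i\E\norm{\eta_tp_{t,i}}^2$ and $Y_{-1}=0$. By the compressor property, $\frac1M\sum_i\E\norm{r_{t,i}}^2\le q^2Y_{t-1}^2$. We have $\eta_tp_{t,i}=r_{t,i}+\eta_tg_{t,i}$, and the noise of $g_{t,i}$ is centered given the past. Minkowski's inequality and Assumption \ref{a3} therefore give
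\[
Y_t^2\le\big(qY_{t-1}+\eta_t(\zeta+\gamma_t)\big)^2+\eta_t^2\sigma^2 .
\]
Put $W_t=\sum_{j\le t}q^{t-j}\eta_j\gamma_j$. If $Y_{t-1}\le\nu_{t-1}+W_{t-1}$, then
\[
Y_t\le\big((U_t+W_t+qV_{t-1})^2+\eta_t^2\sigma^2\big)^{1/2}\le U_t+W_t+V_t .
\]
So $Y_t\le\nu_t+W_t$ for all $t$. In the one-sided case $(\E\norm{D_t}^2)^{1/2}\le qY_{t-1}$, and we are done.

In the two-sided case, the vector $\frac1M\sum_i\eta_tm_{t,i}$ has root mean square at most $2Y_t$. Hence
\[
\big(\E\norm{\tilde r_{t+1}}^2\big)^{1/2}\le q\big(\E\norm{\tilde r_t}^2\big)^{1/2}+2qY_t .
\]
Unrolling this and adding the workers' part $qY_{t-1}$, we obtain $(\E\norm{D_t}^2)^{1/2}\le3\sum_{s<t}q^{t-s}Y_s$. Finally,
\[
\sum_{s<t}q^{t-s}W_s=\sum_{j<t}(t-j)q^{t-j}\eta_j\gamma_j,
\]
which gives the theorem.
\end{proof}

\section{Sharpening the convergence theorem of Phuong and Phong}\label{convsec}

\begin{proof}[Proof of Theorem \ref{each}]
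(a) Put $\Sigma=\sum_t\eta_t\gamma_t^2=S\,\E\norm{\nabla f(x_o)}^2$. We use Theorem \ref{err} and apply $A$ to the vector $(\sqrt{\eta_j}\gamma_j)_j$. This gives
\[
L^2\sum_t\eta_t\E\norm{D_t}^2\le18L^2\sum_t\eta_t\psi_t^2+18\norm A^2\Sigma .
\]
Lemma \ref{descent} then yields $\Sigma\le36S\Phi+\frac{36}{81}\Sigma$, so $\Sigma\le72S\Phi$.

(b) We use one instance for each term. The first two have $d=1$, $f_i=f$, and the identity as compressor.

$\bullet$ Let $f(x)=x^2/(4S)$, with $f(x_0)=\Delta$ and no noise. Then $|x_t|\ge|x_0|/2$ for all $t$, so $\Sigma\ge\Delta/4$.

$\bullet$ Let $f(x)=Lx^2/2$, with $x_0=0$ and independent noises $\pm\sigma$. The numbers $s_t=\E x_t^2$ satisfy
\[
s_{t+1}=(1-L\eta_t)^2s_t+\eta_t^2\sigma^2/M .
\]
Since $\eta_t\sigma^2\le M\Delta$, induction gives $s_t\le\Delta/L$. Summing the inequalities $2L\eta_ts_t\ge s_t-s_{t+1}+\eta_t^2\sigma^2/M$, we get
\[
2\Sigma\ge\frac{L\sigma^2}M\sum_t\eta_t^2-\Delta .
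\]

$\bullet$ Counter-example \ref{ex1} has $\Sigma\ge64^{-2}L^2\sum_t\eta_t\psi_t^2$. If $\zeta=\sigma=0$, this term is zero and no instance is needed.

The largest of the three values of $\Sigma$ is at least $S\Phi/(4+6+64^2)$.
\end{proof}

We can also settle the status of the original theorem of Zheng et al.\ \cite[Theorem 1]{Zheng}, whose proof was shown in \cite{PP} to be invalid. It has the form of Theorem A, with the last term replaced by
\[
\frac{(1-\delta)L^2G^2}{\delta^4}\sum_t\eta_t\eta_{t-1}^2 .
\]
Both papers use output weights $\eta_t(3-2L\eta_t)$. For $\eta_t\le\frac1{2L}$, this changes the output probabilities by a factor of at most $3/2$.

\begin{cor}
For $\eta_t\le\frac1{2L}$, Theorem 1 of \cite{Zheng} holds, up to an absolute constant, for every non-increasing sequence. For general sequences it is false, whatever the constant.
\end{cor}
\begin{proof}
Here $\zeta=0$, so $\psi_t\le\sigma\sum_{j<t}K(t-j)\eta_j$. Also $\sigma,\gamma_j\le G$. Theorem \ref{err}, the Cauchy-Schwarz inequality and (\ref{sums}) give
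\[
\E\norm{D_t}^2\lesssim q\tau^2G^2\sum_{j<t}K(t-j)\eta_j^2 .
\]
A non-increasing sequence has $\eta_t\le\eta_{j+1}$ for $j<t$. Exchanging the sums, we get
\[
\sum_t\eta_t\E\norm{D_t}^2\lesssim q^2\tau^4G^2\sum_t\eta_t\eta_{t-1}^2,
\]
and Lemma \ref{descent} gives the first statement.

For the second, use Counter-example \ref{ex1} and Remark \ref{iid} with $\zeta=0$, $\sigma>0$ and the sequence $(\frac1{2L},\eta_1,\frac1{2L})$. Let $\eta_1\to0$ and $M\to\infty$. By Remark \ref{sanity}, $G$ stays bounded, so the claimed bound tends to zero. However, $\Pr(o=2)\to\frac12$ and $\norm{\nabla f(x_2)}\ge q^2\sigma/64$.
\end{proof}

\section{Optimizing the learning rate sequence}\label{optsec}
This section proves Theorem \ref{main}. We first record three consequences of its hypotheses:
\begin{equation}\label{facts}
2^{-\delta}\le q\le e^{-\delta/2},\qquad N\ge\frac{u\tau}{c_0},\qquad uz^2\ge\frac13 .
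\end{equation}
The first holds because $\delta\le\frac12$, and the second is immediate. For the third, note that $\zeta\ge\varepsilon/2$ or $\sigma\ge\varepsilon/2$. In the first case, $uz^2\ge\zeta/\varepsilon\ge\frac12$. In the second case, $u\le5\sigma^2/\varepsilon^2$, so
\[
uz^2\ge u^{-1/3}(\sigma/\varepsilon)^{4/3}\ge20^{-1/3}.
\]

\subsection{Proof of the upper bounds}
Let $\kappa=1/500$. We construct sequences with values in $\{0,\eta\}$, where $\eta\le\kappa/(Lu)$, and call round $t$ \emph{active} if $\eta_t=\eta$. It suffices to arrange that
\begin{equation}\label{goal}
\norm A<\frac19,\quad L\psi_t\le\frac\varepsilon{17}\ \text{ for active }t,\quad S\ge\frac{300\Delta}{\varepsilon^2}.
\end{equation}
Indeed, we then have $72\Phi\le72(\frac1{300}+\frac1{500}+\frac1{289})\varepsilon^2<\varepsilon^2$. Both $\Phi$ and $\norm A$ are continuous in the sequence and do not depend on the instance. So we may replace the zeros by a small positive number and apply Theorem \ref{each}(a). We bound $\norm A$ by the largest of its row and column sums.

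\emph{1) Constant sequences.} Let every round be active, with $\eta=\kappa/(LuR)$. By (\ref{sums}), $\nu_t\le\eta(2\zeta\tau+\sigma\sqrt\tau)$. For either algorithm this gives $L\psi_t\le4\kappa\varepsilon$.

Since $\varepsilon\le\zeta+\sigma\sqrt\delta$, we have $uR\ge\tau^2$ in the two-sided case and $uR\ge\tau$ in the one-sided case. So $\norm A\le L\eta\sum_{n\ge1}K(n)\le4\kappa$. Hence (\ref{goal}) holds after $O(NR)$ rounds, and $T^\star\le T^\downarrow\lesssim NR$.

\emph{2) Bursts, for the two-sided algorithm.} Let $\eta=\kappa/(Lu)$. Alternate $B$ active rounds with $P$ inactive ones, where
\[
B=\lceil1/z\rceil,\qquad P=\lceil8\tau\log(2+\tau z)\rceil .
\]
Then $q^{P/2}\le(2+\tau z)^{-2}$, and the definition of $z$ gives
\begin{equation}\label{zs}
L\eta\zeta\le\kappa\varepsilon z^2,\qquad L\eta\sigma\le\kappa\varepsilon z^{3/2}.
\end{equation}
Fix an active round $t$. The expression
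\[
\psi_t=\sum_{s<t}\Big[\zeta\sum_{j\le s}q^{t-j}\eta_j+\sigma\Big(\sum_{j\le s}q^{2(t-j)}\eta_j^2\Big)^{1/2}\Big]
\]
is subadditive in the sequence. We may thus treat the current burst and the earlier bursts separately.

Fewer than $1/z$ rounds of the current burst precede $t$. They contribute at most $\eta(\zeta z^{-2}+\sigma z^{-3/2})\le2\kappa\varepsilon/L$.

A round $j$ of an earlier burst has $t-j>P$. So $q^{t-j}\le q^{P/2}\bar q^{\,t-j}$, where $\bar q=\sqrt q\le1-\delta/4$. Summing the geometric series and using (\ref{zs}), these rounds contribute at most
\[
q^{P/2}\eta\big(16\zeta\tau^2+8\sigma\tau^{3/2}\big)\le24\kappa\varepsilon/L .
\]
Hence $L\psi_t\le26\kappa\varepsilon\le\varepsilon/17$. The same splitting, together with (\ref{facts}), gives
\[
\norm A\le L\eta\big(z^{-2}+16\tau^2q^{P/2}\big)\le\frac{17\kappa}{uz^2}\le51\kappa<\frac19 .
\]
The last condition in (\ref{goal}) needs $O(N)$ active rounds. Since $B\le1+\sqrt{3u}\lesssim N$, this takes $O(N/B)$ bursts. Therefore $T^\star\lesssim N(1+P/B)$, which is the upper bound in (a).

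\emph{3) Single steps, for the one-sided algorithm.} Let $\eta=\kappa/(Lu)$. Alternate one active round with $P=\lceil2\tau\log(2+\alpha+\beta)\rceil$ inactive ones. Then
\[
\sum_{m\ge1}q^{mP}\le\frac2{2+\alpha+\beta}\le1 .
\]
So $\norm A\le\kappa$. Since $L\eta(\zeta+\sigma)=\kappa\varepsilon(\alpha+\beta)$, we also have $L\psi_t\le2\kappa\varepsilon$ in active rounds. Hence $T^\star\lesssim NP$. Together with 1), this is the upper bound in (b). \hfill$\square$

\subsection{Proof of the lower bounds}
Suppose that, on every instance, a positive sequence of length $T$ has a positive probability of producing an iterate $x_t$, $t<T$, with gradient norm below $\varepsilon$. Put $\theta_t=Lu\eta_t/8$ if round $t$ is useful, and $\theta_t=0$ otherwise or if $t<0$. Then $0\le\theta_t\le1$. The hypothesis of Counter-example \ref{ex2} must fail, and $\varepsilon^2\le L\Delta$, so
\begin{equation}\label{need}
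\sum_{t<T}\theta_t\ge\frac N{16}.
\end{equation}
In particular, $T\ge N/16$. Next,
\begin{equation}\label{mink}
\psi_t\ge\zeta\sum_{j<t}K(t-j)\eta_j+\sigma\Big(\sum_{j<t}K(t-j)^2\eta_j^2\Big)^{1/2}.
\end{equation}
This is an equality in the one-sided case. In the two-sided case it follows from the triangle inequality for the vectors $(q^{t-j}\eta_j\mathbf 1_{j\le s})_j$, $s<t$. Since $\eta_j\ge8\theta_j/(Lu)$, every useful round $t$ satisfies
\begin{equation}\label{key}
\alpha\sum_{n\ge1}K(n)\theta_{t-n}+\beta\Big(\sum_{n\ge1}K(n)^2\theta_{t-n}^2\Big)^{1/2}\le8 .
\end{equation}
Below we use that $q^n\ge\frac12$ for $n\le\tau$.

\emph{1) Non-increasing sequences.} Let $t\ge\tau$ be useful. In (\ref{mink}), keep the terms with $t-j\le\tau$ and use $\eta_j\ge\eta_t$. For either algorithm this gives $\psi_t\gtrsim\eta_tu\varepsilon(R-1)$. Since $t$ is clean and $\theta_t\le1$, we get $\theta_t\lesssim1/R$. By (\ref{need}), $N\lesssim\tau+T/R$. For small $c_0$, (\ref{facts}) lets us drop the term $\tau$. So $T\gtrsim NR$.

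\emph{2) Arbitrary sequences, two-sided algorithm.} If $\tau z\le2$, the bound $T\ge N/16$ suffices. Otherwise put $\ell=\lfloor\frac\tau4\log_2(\tau z)\rfloor$. For $1/z<n\le\ell$, we have
\[
q^{-n}\le2^{\delta n}\le2(nz)^{1/4}.
\]
Indeed, $2^{\delta n}\le2$ if $n\le\tau$, while $2^{\delta n}\le(\tau z)^{1/4}\le(nz)^{1/4}$ if $n>\tau$. Thus
\begin{equation}\label{Klow}
K(n)\ge\frac{(nz)^{3/4}}{2z}\ge\frac1{2z}\qquad(1/z<n\le\ell).
\end{equation}

Consider $\ell+1$ consecutive rounds that include a useful round, and let $t$ be the last useful one. Put $\Theta=\sum_{1/z<n\le\ell}\theta_{t-n}$.

$\bullet$ If $z=\alpha^{1/2}$, then (\ref{key}) and (\ref{Klow}) give $\Theta\le16z/\alpha=16/z$.

$\bullet$ If $z=\beta^{2/3}$, we also use the Cauchy-Schwarz inequality and $\sum_{n>1/z}n^{-3/2}\le3\sqrt z$. This gives
\[
\Theta\le\frac8\beta\Big(\sum_{n>1/z}\frac{4z^2}{(nz)^{3/2}}\Big)^{1/2}\le\frac{8\sqrt{12z}}{z^{3/2}}\le\frac{28}z .
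\]

Round $t$ and the rounds $t-n$ with $1\le n\le1/z$ add at most $1+1/z$. So the $\theta_j$ sum to at most $1+29/z$ over any $\ell+1$ consecutive rounds, and (\ref{need}) gives
\[
\frac N{16}\le\Big(1+\frac T{\ell+1}\Big)\Big(1+\frac{29}z\Big).
\]
By (\ref{facts}), $1+29/z\le N/32$ for small $c_0$. Hence
\[
T\gtrsim N(\ell+1)\min\{1,z\}\gtrsim N\tau\min\{1,z\}\log(2+\tau z),
\]
which completes (a).

\emph{3) Arbitrary sequences, one-sided algorithm.} Split the rounds into at most $1+T/\tau$ blocks of at most $\lfloor\tau\rfloor+1$ consecutive rounds. In a block with a useful round, let $\Theta$ be the sum of the $\theta_j$ before its last useful round. By (\ref{key}) and the Cauchy-Schwarz inequality, $(\alpha+\beta/\sqrt\tau)\Theta\le16$. Also $\Theta\le\tau$. Therefore $\Theta\le17\tau/R$, and these sums total $O(\tau+T/R)$.

It remains to count the last useful rounds of the blocks. Put $\Lambda=\alpha+\beta$.

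$\bullet$ If $\Lambda\le256$, we bound their contribution by $1+T/\tau$.

$\bullet$ If $\Lambda>256$, those with $\theta_j\le\Lambda^{-1/2}$ contribute at most $(1+T/\tau)\Lambda^{-1/2}$. If $\theta_j>\Lambda^{-1/2}$ and $t>j$ is useful, then (\ref{key}) gives $\Lambda q^{t-j}\theta_j\le8$. So
\[
2^{\delta(t-j)}\ge\sqrt\Lambda/8\ge\Lambda^{1/8},
\]
and such rounds $j$ are at least $\frac\tau8\log_2\Lambda$ apart.

In both cases the last useful rounds contribute $O\big(1+T/(\tau\log(2+\Lambda))\big)$. By (\ref{need}),
\[
N\lesssim\tau+\frac TR+\frac T{\tau\log(2+\Lambda)} .
\]
We drop the term $\tau$ as before and obtain the lower bound in (b). This finishes the proof of Theorem \ref{main}. \hfill$\square$

\begin{rem}[Adaptive learning rates]
The lower bounds on $T^\star$ also apply when $\eta_t$ is a deterministic function of the norms of the gradients, errors and messages computed so far. In Counter-example \ref{ex2}, the vector $\Gamma_t$ is determined by $\eta_0,\dots,\eta_{t-1}$, and none of these norms depends on the signs. Such a rule therefore generates one deterministic sequence, to which the proof applies.
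\end{rem}

\section{Conclusion}
We have found the worst-case number of rounds of error-feedback under its best learning rate sequence, up to absolute constants, for both one-sided and two-sided compression. The familiar $T^{-2/3}$ term is unavoidable for non-increasing sequences. With exact gradients, a two-valued periodic sequence removes it at the price of a logarithm, and this price is necessary. With noise, bursts reduce the two-sided slowdown polynomially, but no sequence shortens the time after which compression becomes free. The corresponding optimum for a specific compressor, for random learning rates, or for averaged outputs is left open.

\end{document}
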